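# Learning the Covariance of Treatment Effects from Bundles of Weak Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy metrics for long-term outcomes can be built from the covariance of treatment effects across $K$ experiments. If the experiments are randomized independently, this covariance can be learned only when their total signal-to-noise ratio is large compared with $\sqrt K$. We show that assigning the treatments jointly removes this barrier, even if they interact arbitrarily. With $N$ units and bounded metrics, the threshold is $\min\{\sqrt K,\log^2N\}$ for the best fixed design. For the best adaptive design it is $\log N$, provided $K\ge\log^4N$, and two rounds suffice. For fixed designs we determine the sample complexity up to constants at every accuracy and every level of interaction. Finally, in a linear structural model without direct effects, we show that the minimax error of the proxy coefficient is inversely proportional to the geometric mean of the short-term and long-term sample sizes.

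## 1 Introduction

To act on short-term metrics, a platform needs to know how effects on those metrics move with effects on its long-term objective. Bibaut, Chou, Ejdemyr and Kallus [2] formulate this as estimation of the covariance matrix $\Lambda_K$ of true average treatment effects (ATEs) across $K$ experiments. They remove the bias caused by sampling noise with methods for weak instrumental variables. Later work extends the approach to nonparametric models [3, 17].

This literature takes the experiments as given, and so inherits the limit for many weak instruments: the squared signal-to-noise ratios must add up to more than $\sqrt K$ [5, 12]. A recent industry report names small effects and a shortage of long-run experiments as obstacles to learning proxies [16].

A platform can, however, choose its instruments. Switching several treatments together gives a stronger experiment. The difficulty is that the effect of such a bundle includes interactions, which may be far larger than the ATEs of interest.

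We first ask how many units are needed to learn $\Lambda_K$ under the best design. The answer is bounded independently of $K$. If interactions are comparable to main effects, $K$ weak experiments cost no more than one experiment carrying all of their signal. Larger interactions cost a squared logarithm under fixed designs and a single logarithm under adaptive ones. Our lower bounds cover all designs and all estimators.

We then ask whether units without long-term outcomes can help, a direction suggested in [2] with reference to [9]. In the linear structural model, and as long as each experiment remains weak, doubling the short-term sample halves the long-term sample required.

Two earlier results are closest to ours. For independent sampling, Kong and Valiant [10] estimate the variance explained by the best linear predictor at the $\sqrt K$ threshold, without assuming linearity. For chosen queries, Matulef et al. [11] estimate sums of products of main effects of Boolean functions at a cost independent of $K$. That cost is a power of the inverse additive error, which is far from optimal for weak effects. We know of no earlier sharp bounds over all designs for this problem. We credit the classical ingredients of our designs where they appear.

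The rest of the paper proceeds as follows:

- Section 2 defines the designs and parameters.
- Section 3 states the main theorem and its consequence for proxies.
- Section 4 constructs the designs and estimators.
- Section 5 proves the lower bounds.
- Section 6 treats the linear structural model.

## 2 Statistical setup and notation

### 2.1 Data

There are $K\ge2$ binary treatments. A unit with assignment $a\in\{-1,1\}^K$ yields a vector $D=(Y,S)$ of $G$ metrics, where $Y$ is the long-term outcome. Given $a$, the vector $D$ is independent of the past, and its law depends only on $a$.

**Assumption 1 (Bounded metrics).** $D\in[-1,1]^G$.

We compare three kinds of design for $N$ units.

- In the *independent design*, assignments are i.i.d. uniform. This amounts to $K$ overlapping A/B tests, each using all $N$ units.
- In a *fixed design*, assignments are drawn from any joint distribution before outcomes are observed.
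- In an *adaptive design*, each assignment may depend on all earlier data and on external randomness.

To *assign with mean* $m\in[-1,1]^K$ is to draw independent coordinates with means $m_t$.

Constants $c,C$, and those implicit in $\asymp$, depend only on $G$. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product.

### 2.2 Treatment-effect Covariance Matrix

Expand the mean of one metric as
$$f(a)=\sum_{J\subseteq[K]}\hat f(J)\prod_{t\in J}a_t .$$
A unit assigned with mean $m$ has expected outcome $f(m)$. Put $\alpha_t=\hat f(\{t\})$. With $A$ uniform, the ATE measured by the $t$-th overlapping test is
$$\tau(t)=E[f(A)\mid A_t=1]-E[f(A)\mid A_t=-1]=2\alpha_t .$$

As in [2], $\Lambda_K$ is the $G\times G$ covariance matrix of these ATEs across $t$. We work with $\Gamma=K\Lambda_K/4$. For two metrics with coefficient vectors $\alpha,\alpha'$, its entry is
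$$\langle\alpha,\alpha'\rangle-\frac1K\Big(\sum_t\alpha_t\Big)\Big(\sum_t\alpha'_t\Big).\tag{1}$$

**Assumption 2 (Effect sizes).** For given $0<W\le V\le1$, every metric satisfies
$$|\alpha|^2\le W,\qquad \sum_{|J|\ge2}\hat f(J)^2\le V .$$

Thus $NW$ measures the total signal-to-noise ratio. By Parseval's identity, $V=1$ leaves interactions unrestricted.

### 2.3 Statistical Parameters

The proxy weights of [2] are $\theta_1=\Gamma_{SS}^{-1}\Gamma_{SY}$.

A design *attains accuracy* $\eta$ if some estimator, with probability at least $0.9$, estimates all entries of $\Gamma$ to within $\eta W$ under every law satisfying Assumptions 1–2. Let $N_{\rm ind}$, $N_{\rm fix}$ and $N_{\rm ad}$ be the least sample sizes at which a design of each kind attains accuracy $\eta$.

## 3 Sample Complexity and Relationship to Proxies

Define
$$L=\log\Big(e+\frac VW\Big),\qquad \ell=1+\frac{L}{\log\big(e+1/(\eta^2L)\big)} .$$

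**Theorem 1.** There is $\eta_0>0$ such that, for all $K\ge2$, $0<W\le V\le1$ and $0<\eta\le\eta_0$,
$$\text{(a)}\quad N_{\rm ind}\asymp\frac{1+\eta\sqrt K}{\eta^2W},\qquad\qquad 
\text{(b)}\quad N_{\rm fix}\asymp\frac{\min\{\ell^2,\ 1+\eta\sqrt K\}}{\eta^2W},$$
$$\text{(c)}\quad \frac cW\Big(\frac1{\eta^2}+\frac{\min\{L,K^{1/4}\}}{\eta}\Big)\ \le\ N_{\rm ad}\ \le\ \frac{CL}{\eta^2W}.$$

The factor $1/(\eta^2W)$ is the cost of measuring a single effect of size $\sqrt W$ to relative accuracy $\eta$. The remaining factor is the price of spreading that signal over many interacting treatments. Part (a) is the familiar rate, included for comparison. Parts (b) and (c) are new.

**Relationship to proxies.** Suppose that $E[Y\mid a]=\beta^\top E[S\mid a]+h(a)$. If the main effects of $h$ are uncorrelated with $\tau_S(t)$ across $t$, then $\theta_1=\beta$. This is the INSIDE condition used in [2], and it includes full mediation.

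**Corollary 2.** Let $G=2$ and $K\ge4$. Restrict to laws with $\Gamma_{SS}\ge c_*W$, where $c_*$ is a small constant. Along any sequence of $(N,K,W,V)$, uniformly consistent estimation of $\theta_1$ is possible if and only if $NW$ divided by the following threshold tends to infinity.

| Design | Threshold | Threshold when $V=1$ |
|---|---|---|
| Independent | $\sqrt K$ | $\sqrt K$ |
| Best fixed | $\min\{\sqrt K,L^2\}$ | $\min\{\sqrt K,\log^2N\}$ |
| Best adaptive, for $K\ge L^4$ | $L$ | $\log N$ |

The last threshold is attained in two rounds, without observing $Y$ in the first.

The proof is in Section 5.5.

## 4 Estimating Treatment Effect Covariances

It suffices to estimate $\langle\alpha,\alpha'\rangle$ for each pair of metrics, whose outcomes we denote by $D,D'$. To see this, note that $K^{-1/2}\sum_t\alpha_t$ is at most $\sqrt W$ in absolute value. It is also the mean of $DK^{-1/2}\sum_tA_t$, which has variance at most one. Hence $C/(\eta^2W)$ independently assigned units suffice for the second term of (1).

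We bound expected errors. Markov's inequality and a union bound then give the required probability.

### 4.1 A Naive Design

For i.i.d. pairs $(X_i,X_i')$ of vectors in $\mathbb R^d$, define the Jackknifed inner product
$$\mathrm{JK}=\frac1{N(N-1)}\sum_{i\ne j}\langle X_i,X'_j\rangle .$$
Suppose the means are $x,x'$ and both second-moment matrices are at most $\omega I$. After centering, the two linear terms have variances at most $\omega|x|^2/N$ and $\omega|x'|^2/N$. The degenerate term has variance at most $2d\omega^2/(N(N-1))$. Therefore
$$E|\mathrm{JK}-\langle x,x'\rangle|\le C\Big((|x|+|x'|)\sqrt{\omega/N}+\omega\sqrt d/N\Big).\tag{2}$$

In the independent design, take $X_i=A_iD_i$ and $X_i'=A_iD_i'$. This is the Jackknife estimator of [2], with $x=\alpha$, $\omega=1$ and $d=K$. Inequality (2) gives the upper bound in Theorem 1(a).

### 4.2 Estimating Treatment Effect Covariances by Bundling

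We group the treatments at random, with random signs. Grouping factors goes back to Watson [18]. The signed version is CountSketch [6], and it also appears in the study of Boolean functions [14].

To cancel interactions, we vary the intensity of the bundles and estimate a slope at zero. This follows optimal slope estimation [13] and polynomial interpolation in rollout designs [7].

**Lemma 3.** For each integer $p\ge1$ there is a random pair $(\rho,\kappa)$, with $|\rho|\le1/4$ and $|\kappa|\le4p$, whose moments $c_k=E[\kappa\rho^k]$ satisfy $c_1=1$ and $c_k=0$ for $k=0,2,3,\dots,p$. Moreover, $|c_k|\le4p\,4^{-k}$ for all $k$.

*Proof.* For polynomials $q$ of degree at most $p$, Bernstein's inequality gives $|q'(0)|\le4p\sup_{|\rho|\le1/4}|q(\rho)|$. By the Hahn–Banach and Riesz theorems, $q'(0)=\int q\,d\mu$ for a signed measure $\mu$ on this interval with $\|\mu\|\le4p$. Draw $\rho$ from $|\mu|/\|\mu\|$ and put $\kappa=\|\mu\|\,(d\mu/d|\mu|)(\rho)$. ∎

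The *bundled design* with $d$ bundles is as follows.

1. Independently give each treatment $t$ a uniform bundle $b(t)\in[d]$ and a uniform sign $\sigma_t$.
2. For each unit, independently draw a uniform $z\in\{-1,1\}^d$ and a pair $(\rho,\kappa)$. Assign the unit with mean $(\rho\,\sigma_tz_{b(t)})_t$.
3. Compute $\mathrm{JK}$ from $X=\kappa zD$ and $X'=\kappa zD'$.

**Proposition 4.** Put $\lambda=\log(e+d/L)$, $r=\lceil16(1+L/\lambda)\rceil$ and $p=2r$. If $N\ge dp^2/W$, then
$$E|\mathrm{JK}-\langle\alpha,\alpha'\rangle|\le CW/\sqrt d .$$

*Proof.* Given $(b,\sigma)$, the mean of $X$ has coordinates
$$x_j=\sum_Jc_{|J|}\hat f(J)\Big(\prod_{t\in J}\sigma_t\Big)\,\mathbf 1\{j\text{ is the only bundle containing an odd number of elements of }J\}.$$
Write $x=x^{\rm main}+x^{\rm int}$, separating $|J|=1$ from $|J|>p$.

Orthogonality of products of signs gives $E|x^{\rm main}|^2\le W$. It also shows that
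$$\langle x^{\rm main},x'^{\,\rm main}\rangle-\langle\alpha,\alpha'\rangle=\sum_{t\ne t'}\alpha_t\alpha'_{t'}\sigma_t\sigma_{t'}\mathbf 1\{b(t)=b(t')\}$$
has second moment at most $2W^2/d$.

Let $\pi_k$ be the probability that a set of size $k$ leaves exactly one bundle odd. Then
$$E|x^{\rm int}|^2=\sum_{|J|>p}c_{|J|}^2\,\pi_{|J|}\,\hat f(J)^2 .$$
With $\bar z$ the average coordinate of $z$, we have $\pi_k=\sum_jE[z_j\bar z^k]=d\,E\bar z^{k+1}$. This vanishes for even $k$ and is nonincreasing over odd $k$. The moment bound $E\bar z^{2r+2}\le(2r+1)!!/d^{r+1}$ gives $\pi_{2r+1}\le\min\{1,3r/d\}^r$. Since $c_k^2\le4^{-r}$ for $k>p$,
$$E|x^{\rm int}|^2\le V\max\{4,\,4d/(3r)\}^{-r}\le V(e+d/r)^{-r/2}.$$

The function $r\log(e+d/r)$ increases in $r$. At $r=8$ it is at least $4\log d$. At $r=16L/\lambda$ it is at least $4L$, because $\lambda\le4\log(e+d/(16L))$. Hence $E|x^{\rm int}|^2\le Ve^{-L}/d\le W/d$.

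Cauchy–Schwarz now gives $E|\langle x,x'\rangle-\langle\alpha,\alpha'\rangle|\le CW/\sqrt d$ and $E|x|^2\le4W$. Apply (2) conditionally on $(b,\sigma)$, with $\omega=16p^2$, to finish. ∎

Take $d=\lceil C/\eta^2\rceil$, so that $p\le C\ell$. Choosing the cheaper of the bundled and independent designs proves the upper bound in Theorem 1(b). The number of bundles depends only on the desired accuracy.

### 4.3 Estimating Treatment Effect Covariances by Steering

With two rounds, we can point the bundle in the direction of the estimated effects. This resembles split-sample instrumental variables [1], except that the fitted first stage determines the assignment. It helps even when each estimated effect is almost pure noise.

One *block* of the steered design uses $2n$ units.

1. Assign $n$ units independently. Set $\tilde A_i=A_i$ with probability $(1+D_i/8)/2$, and $\tilde A_i=-A_i$ otherwise. Put $x=n^{-1/2}\sum_i\tilde A_i$.
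2. For each of $n$ further units, draw $(\rho,\kappa)$ and assign the unit with mean $(\sin\rho x_t)_t$. Report $8n^{-1/2}$ times the average of $\kappa D'$.

The direction $x$ now depends on the interactions. The next lemma shows that its distance from pure noise is nevertheless controlled by the main effects alone. The projection step is a version of the maximal-correlation bound for partial sums [8].

**Lemma 5.** Let $P_0$ be the law of $x$ when the $\tilde A_i$ are i.i.d. uniform. The actual law of $x$ has a density with respect to $P_0$ whose $L^2(P_0)$ norm is at most $2e^{nW/2}$.

*Proof.* Each $\tilde A_i$ has density $1+\phi$ relative to the uniform law, where $\phi(a)=(f(a)-f(-a))/16$. The density of $x$ is therefore
$$\sum_{m=0}^n\binom nmE_0\Big[\prod_{i\le m}\phi(\tilde A_i)\,\Big|\,x\Big].\tag{3}$$

Consider one column of the sign matrix $(\tilde A_{it})$. Conditioning on its sum sends a product of $j$ distinct signs to the average of all $\binom nj$ such products. On homogeneous multilinear functions of degree $j$ in the first $m$ signs, this map has squared norm $\binom mj/\binom nj\le(m/n)^j$. Different degrees have orthogonal images.

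Now tensorize over columns. For a function of the first $m$ rows, the squared norm of its conditional expectation is at most the sum of its squared Fourier coefficients, each weighted by $(m/n)^{\rm degree}$. For the product in (3), this sum factorizes over rows. So for $m\ge1$, the $m$-th term has norm at most
$$\Big(\frac{en}m\Big)^m8^{-m}\Big(\frac mnW+\frac{m^2}{n^2}\Big)^{m/2}
=\Big(\frac e8\Big)^m\Big(1+\frac{nW}m\Big)^{m/2}\le\Big(\frac e8\Big)^me^{nW/2}.$$
Summing over $m$ proves the claim. ∎

**Proposition 6.** Take $p=\lceil C(L+\log(1/\eta))\rceil$ and $n=\lceil p/W\rceil$. The average report of $\lceil\eta^{-2}\rceil$ independent blocks estimates $\langle\alpha,\alpha'\rangle$ with expected error at most $C\eta W$.

*Proof.* Let $g$ be the mean function of the second metric. Expand
$$g\big((\sin\rho x_t)_t\big)=\sum_{k\ge0}R_k(x)\rho^k,\qquad R_1(x)=\langle\alpha',x\rangle .$$

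Under $P_0$, the $x_t$ are independent and symmetric. For complex $\rho$ with $|\rho|=1/2$,
$$E_0|\sin\rho x_t|^2\le\tfrac12(E_0\cosh x_t-1)\le\tfrac12(e^{1/2}-1)<1 .$$
The products $\prod_{t\in J}\sin\rho x_t$ are thus orthogonal, with norms at most one. Cauchy's formula gives $\|R_k\|_{L^2(P_0)}\le2^k\sqrt{W+V}$ for $k\ge1$.

By Lemma 3, $E[\kappa D'\mid x]=R_1+\sum_{k>p}c_kR_k$. By Lemma 5 and Cauchy–Schwarz, the remainder contributes to the expected error at most
$$\frac8{\sqrt n}\cdot2e^{nW/2}\cdot4p\,2^{-p}\sqrt{W+V}\ \le\ CW\sqrt p\,\Big(\frac{\sqrt e}2\Big)^pe^{L/2}\ \le\ \eta W .$$

Since $Ex=\sqrt n\,\alpha/8$, the report minus this remainder is unbiased for $\langle\alpha,\alpha'\rangle$. Since $E\tilde A_i\tilde A_i^\top=I$, its variance is at most $(64/n)(W+16p^2/n)\le CW^2$. Averaging over blocks finishes the proof. ∎

This proves the upper bound in Theorem 1(c) when $\log(1/\eta)\le L$. Otherwise $\ell\le2$, and the bundled design suffices.

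All blocks can run in parallel, so there are only two rounds. To estimate $\Gamma_{SS}$ and $\Gamma_{SY}$, we steer by the coordinates of $S$ alone.

## 5 Limits on Estimating Treatment Effect Covariances

We make all $G$ metrics equal, so $\Gamma$ can be treated as a scalar.

First take outcomes in $\{-1,1\}$ with mean $x(a_1-a_2)$, so that $\Gamma=2x^2$. Compare $x=\sqrt W/8$ with $x=(1+C\eta)\sqrt W/8$. Under any design, the Kullback–Leibler divergence is $O(N\eta^2W)$. Hence every design needs
$$N\ge c/(\eta^2W).\tag{4}$$

### 5.1 A Gaussian Model of Interactions

Choose a small constant $c_0$, then a large constant $C_1$, and then a small $\eta_0\le1/C_1$. Put
$$s=C_1\eta,\qquad\varepsilon_0=c_0W,\qquad\varepsilon_1=(1+s)\varepsilon_0,\qquad V_0=\varepsilon_0(V/W)^{1/4}.$$

Write $u=a/\sqrt K$, and fix an odd integer $p$. Define the feature vector
$$\Phi_0(a)=\sqrt{V_0}\,\big(2^{-k/2}u^{\otimes k}\big)_{1\le k\le p}.$$
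Obtain $\Phi(a)$ by deleting the Fourier terms of degrees zero and one from each coordinate of $\Phi_0$. With independent standard Gaussian vectors $\gamma$ and $\zeta$, let
$$F(a)=\sqrt\varepsilon\,\langle\gamma,u\rangle+\langle\zeta,\Phi(a)\rangle .$$

The second term is a mixed spin-glass Hamiltonian with its mean and main effects removed. Its variance is at most $V_0$ at every $a$. Indeed, $\langle\zeta,\Phi_0\rangle$ has variance at most $V_0$, and its Fourier coefficients are uncorrelated because its covariance depends only on $\langle a,a'\rangle$.

Unit $i$ yields $D_i=\sin y_i$, where $y_i$ is $F(a_i)$ plus independent standard Gaussian noise. The mean function is $f=e^{-1/2}\sin F$. We let the experimenter observe $y_i$ itself, which can only help. Let $\mathcal I(\varepsilon)$ be the Fisher information of the assignments and the $y_i$, with $F$ integrated out.

**Lemma 7.** Suppose $K\ge\eta^{-2}$ and $W\le\eta^2$. A design with $\varepsilon^2\mathcal I(\varepsilon)\le s^{-2}$ on $[\varepsilon_0,\varepsilon_1]$ does not attain accuracy $\eta$.

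*Proof.* Since $|\sin F-F|\le|F|^3/6$, we have $E(\sin F-F)^2\le12V_0^3$. Also $V_0^3\le\min\{V_0,\eta^2\varepsilon_0\}$. By Markov's inequality and concentration of $\sum_t(\gamma_t-\bar\gamma)^2$, the following hold with probability at least $0.99$:
$$|\alpha|^2\le C\varepsilon_0\le W,\qquad\sum_{|J|\ge2}\hat f(J)^2\le CV_0\le V,\qquad\Gamma=e^{-1}\varepsilon\,(1+O(\eta)).\tag{5}$$

For large $C_1$, the ranges of $\Gamma$ under $\varepsilon_0$ and $\varepsilon_1$ are more than $2\eta W$ apart. Attaining accuracy $\eta$ would therefore force the total variation distance between the two data laws above $0.7$. But that distance is at most $\frac12\int_{\varepsilon_0}^{\varepsilon_1}\sqrt{\mathcal I(\varepsilon)}\,d\varepsilon\le\frac12$. ∎

For a list of assignments, let $U$ and $\mathbf\Phi$ be the matrices with rows $u_i$ and $\Phi(a_i)$. Put
$$\Sigma_\varepsilon=I+\mathbf\Phi\mathbf\Phi^\top+\varepsilon UU^\top,\qquad M_\varepsilon=U^\top\Sigma_\varepsilon^{-1}U=M_0(I+\varepsilon M_0)^{-1}.$$
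Then $M_\varepsilon\preceq M_0$, $\varepsilon M_\varepsilon\preceq I$ and $\operatorname{tr}M_0\le N$.

Under any design, the likelihood is the $\mathcal N(0,\Sigma_\varepsilon)$ density of $y$ times assignment probabilities that do not involve $\varepsilon$. The score is therefore
$$\tfrac12\big(|U^\top\Sigma_\varepsilon^{-1}y|^2-\operatorname{tr}M_\varepsilon\big).\tag{6}$$

### 5.2 How Interactions Mask Main Effects

A design gains strength by concentrating its assignments in a few directions. The next lemma shows that interactions can imitate main effects in those directions, whatever the assignments are.

**Lemma 8.** Let $d>0$ and $3p^2\le\sqrt{K/d}$. Put $\Xi=(e+d/p)^{6p}$ and
$$\mathcal B=\{B:0\preceq B\preceq I,\ \|B\|_F^2\le d\}.$$
For every list of $N$ assignments and every $B\in\mathcal B$,
$$\langle M_0,B\rangle\le\frac{4N}{p^2}+\frac{4\Xi}{V_0}\operatorname{tr}B .$$

*Proof.* Define a polynomial $\chi$ of degree $(p-1)/2$ by
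$$\chi(\sin^2\varphi)=\frac{\sin p\varphi}{p\sin\varphi}=\frac1p\sum_{|j|\le(p-1)/2}\cos2j\varphi .$$
On $[0,1]$ it satisfies $x\chi(x)^2\le p^{-2}$ and $0\le1-\chi(x)\le p^2x/2$. By the multiple-angle formula, its coefficients satisfy $|\chi_j|\le p^{2j}/(2j+1)!$.

*Choosing the directions.* Let $B_*$ maximize
$$\sum_i\int_0^{u_i^\top Bu_i}\chi(x)^2\,dx$$
over the compact convex set $\mathcal B$. The gradient at $B_*$ is $R=\sum_i\chi(u_i^\top B_*u_i)^2u_iu_i^\top$. First-order optimality gives
$$\langle R,B\rangle\le\langle R,B_*\rangle\le N/p^2\qquad\text{for all }B\in\mathcal B.\tag{7}$$

*Constructing the imitation.* For $v\in\mathbb R^K$, put $q_v(a)=\langle v,u\rangle\chi(u^\top B_*u)$. Then $\sum_iq_v(a_i)^2=v^\top Rv$. This function is odd, and its degree-one part is $\langle Pv,u\rangle$, where
$$P=E\big[AA^\top\chi(A^\top B_*A/K)\big].$$
For unit vectors $v,w$ we have $E\langle v,A\rangle^2\langle w,A\rangle^2\le3$. Together with $\operatorname{tr}B_*\le\sqrt{Kd}$, this gives $\|I-P\|\le\frac32p^2\sqrt{d/K}\le\frac12$.

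We can write $q_v=\langle\zeta_v,\Phi_0\rangle$, where the component of $\zeta_v$ of order $2j+1$ is
$$\chi_j\,(2^{2j+1}/V_0)^{1/2}\,\mathrm{Sym}(v\otimes B_*^{\otimes j})$$
and $\mathrm{Sym}$ denotes symmetrization. Separating the degree-one part gives
$$q_v=\langle Pv,u\rangle+\langle\zeta_v,\Phi\rangle.\tag{8}$$

*Bounding its cost.* The squared norm of $\mathrm{Sym}\,B_*^{\otimes j}$ is an average over the perfect matchings of $2j$ points. Each matching forms cycles with a fixed matching, and each cycle contributes a factor $\operatorname{tr}B_*^{2k}\le d$ for some $k\ge1$. The sum of $d^{\#\text{cycles}}$ over matchings is $d(d+2)\cdots(d+2j-2)$. Thus
$$|\mathrm{Sym}\,B_*^{\otimes j}|^2\le\frac{(d+p)^j}{(2j-1)!!}\le e^p(1+d/p)^j .$$
It follows that
$$|\zeta_v|^2\le\frac{2|v|^2}{V_0}\,e^p(1+d/p)^{p/2}\sum_j\frac{(\sqrt2p)^{4j}}{(2j)!^2}\le\frac{\Xi|v|^2}{V_0}.$$

*Conclusion.* For every $w$, we have $w^\top M_0w=\min_\zeta\{|Uw+\mathbf\Phi\zeta|^2+|\zeta|^2\}$. Taking $w=Pv$ and using (8) gives $PM_0P\preceq R+(\Xi/V_0)I$.

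Pair this inequality with $P^{-1}BP^{-1}$. One quarter of that matrix lies in $\mathcal B$ and has trace at most $\operatorname{tr}B$. Inequality (7) completes the proof. ∎

### 5.3 Fixed Designs

*Proof of the lower bound in Theorem 1(b).* By (4), we may assume that $\min\{\ell^2,\eta\sqrt K\}$ exceeds a large constant. Then $L$ is large and $K\ge\eta^{-2}$. Also $W\le\eta^2$, since otherwise $\eta^{-2}>V/W=e^L-e$ and $\ell$ would be bounded.

Put $d=s^{-2}\le\eta^{-2}$. Let $p$ be the largest odd integer with $p^2\le c_1^2\min\{\ell^2,\eta\sqrt K\}$, where $c_1$ is small. Lemma 8 applies.

With $\lambda=\log(e+1/(\eta^2L))$, we have $p\le2c_1L/\lambda$. By monotonicity in $p$,
$$p\log(e+d/p)\le\frac{2c_1L}\lambda\Big(\lambda+\log\frac\lambda{2c_1}\Big)\le2c_1\Big(2+\log\frac1{2c_1}\Big)L .$$
For $\varepsilon\le2\varepsilon_0$ we have $V_0/\varepsilon\ge e^{L/5}$. A small $c_1$ therefore ensures $\Xi\varepsilon/V_0\le p^{-2}$.

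Suppose $N\le dp^2/(16\varepsilon_0)$, and put $Z=\varepsilon M_\varepsilon$. We claim that $\|Z\|_F^2\le d$. If not, then $B=\sqrt d\,Z/\|Z\|_F$ belongs to $\mathcal B$ and has trace at most $\varepsilon N$. Lemma 8 gives the contradiction
$$d<\langle Z,B\rangle\le\varepsilon\langle M_0,B\rangle\le8\varepsilon N/p^2\le d .$$

Given the assignments of a fixed design, $y$ is Gaussian and the score (6) has variance $\frac12\|M_\varepsilon\|_F^2$. Hence $\varepsilon^2\mathcal I(\varepsilon)\le s^{-2}$. By Lemma 7, $N_{\rm fix}>dp^2/(16\varepsilon_0)$, which has the stated order. ∎

### 5.4 Adaptive Designs

An adaptive design can align new assignments with past noise, so the Gaussian variance formula no longer holds. We replace it with a martingale inequality.

**Lemma 9.** Let $e_i$ be standard Gaussian given the past, and let the vectors $b_i$ be predictable. Put $M=\sum_ib_ib_i^\top$. Suppose that, almost surely, $\operatorname{tr}M\le N$ and $\|M\|_F\le H$, where $H\le N$ are constants. Then
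$$E\Big(\Big|\sum_ib_ie_i\Big|^2-\operatorname{tr}M\Big)^2\le CNH .$$

*Proof.* Realize step $i$ by running a Brownian motion in direction $b_i/|b_i|$ for time $|b_i|^2$. This gives a continuous martingale on $[0,N]$, constant after time $\operatorname{tr}M$.

For a dyadic interval $I$, let $\Delta_I$ be its increment and $M_I\preceq M$ its quadratic variation matrix. Put $Q_I=|\Delta_I|^2-\operatorname{tr}M_I$. Itô's formula gives $EQ_I^2\le2|I|^2$, and hence $E|\Delta_I|^4\le6|I|^2$.

Choose $k_0$ with $2^{k_0}\le N/H<2^{k_0+1}$. Repeated halving gives
$$Q_{[0,N]}=\sum_{I\text{ at level }k_0}Q_I+2\sum_{k=1}^{k_0}T_k,\qquad T_k=\sum\langle\Delta_I,\Delta_{I'}\rangle,$$
where the last sum is over sibling intervals $I<I'$ at level $k$. The first sum and each $T_k$ are sums of martingale differences. The first has second moment at most $2N^22^{-k_0}\le4NH$.

Put $X_k=\sum_I\Delta_I\Delta_I^\top$, summing over level $k$. Whenever $I<I'$, we have $E\langle\Delta_I,\Delta_{I'}\rangle^2=E\Delta_I^\top M_{I'}\Delta_I$. Therefore, for $k\le k_0$,
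$$E\|X_k\|_F^2\le6N^22^{-k}+2E\sum_I\Delta_I^\top M\Delta_I\le6N^22^{-k}+2HN\le8N^22^{-k}.$$
The same identity gives
$$ET_k^2\le E\langle M,X_k\rangle\le H\,E\|X_k\|_F\le3NH\,2^{-k/2}.$$
The $L^2$ norms of the $T_k$ thus sum to $O(\sqrt{NH})$. ∎

*Proof of the lower bound in Theorem 1(c).* Put $L'=\min\{L,K^{1/4}\}$. By (4), we may assume that $\eta L'$ exceeds a large constant. Then $K\ge\eta^{-2}$. Also $W\le\eta^2$, because $L\le2/\sqrt W$.

Let $p$ be the largest odd integer at most $c_1L'$, and take $N=\lfloor c_2p/(\eta W)\rfloor$. Here $c_1,c_2$ are small, and we may assume $p\ge3$ and $N\ge1/W$. Use Lemma 8 with $d=1$. Since $\Xi\le e^{8p}$, we have $NV_0\ge c_0(V/W)^{1/4}\ge\Xi p^4$.

Taking $B=M_0/\|M_0\|_F$ yields
$$\|M_0\|_F\le\frac{4N}{p^2}+\frac{4N^2}{p^4\|M_0\|_F}.$$
So $\|M_\varepsilon\|_F\le\|M_0\|_F\le5N/p^2$ for every possible list of assignments.

Let $\Sigma_\varepsilon=\mathsf C\mathsf C^\top$ be the lower-triangular Cholesky factorization. Under an adaptive design, the conditional law of $y_i$ given the past and $a_i$ is still the usual Gaussian predictive law. The entries $e_i$ of $\mathsf C^{-1}y$ are therefore standard Gaussian innovations. Row $b_i$ of $\mathsf C^{-1}U$ depends only on $a_1,\dots,a_i$. Moreover,
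$$\sum_ib_ie_i=U^\top\Sigma_\varepsilon^{-1}y,\qquad\sum_ib_ib_i^\top=M_\varepsilon .$$

Lemma 9 and (6) give $\mathcal I(\varepsilon)\le CN^2/p^2$. For small $c_2$, this implies $\varepsilon^2\mathcal I(\varepsilon)\le s^{-2}$. Lemma 7 shows that $N_{\rm ad}>N$. ∎

### 5.5 The Independent Design and the Proxy Coefficient

*Proof of the lower bound in Theorem 1(a).* By (4), assume $K\ge\eta^{-2}$. Modify Section 5.1 by dropping $\Phi$ and giving the noise variance $1-\varepsilon$. With $\xi=\sqrt{\varepsilon/K}\,\gamma$, we have exactly
$$\alpha_t=e^{-(1-\varepsilon)/2}\tan\xi_t\prod_{t'}\cos\xi_{t'} .$$
So with probability at least $0.99$, $\Gamma=e^{-1}\varepsilon(1+O(K^{-1/2}))$ and $Ef(A)^2\le|\xi|^2\le W$. The testing argument of Lemma 7 therefore applies.

Given the assignments, $y$ has covariance $I+\varepsilon(UU^\top-I)\succeq I/2$. Thus
$$\mathcal I(\varepsilon)\le2E\|UU^\top-I\|_F^2\le2N^2/K,$$
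and $N_{\rm ind}\ge c\sqrt K/(\eta W)$. This completes the proof of Theorem 1. ∎

*Proof of Corollary 2.* Write $T$ for the relevant threshold in the middle column. Each upper bound in Theorem 1 is at most $CT/(\eta^2W)$, and each lower bound is at least $cT/(\eta W)$. If $NW/T\to\infty$, we can let $\eta\to0$, and the plug-in estimator of $\theta_1$ is consistent.

For the converse, fix a small $\eta$ and suppose $N\le cT/(\eta W)$. Let $D_1$ be the metric in the applicable lower-bound construction. Let $D_2$ be an independent copy that is always generated under the first hypothesis. In the construction for (4), let $D_2$ use $a_3-a_4$. The experimenter could simulate $D_2$, so it does not help distinguish the hypotheses.

Set $S=(D_1+D_2)/2$ and $Y=(D_1-D_2)/2$. Then
$$\theta_1=\frac{\Gamma_{11}-\Gamma_{22}}{\Gamma_{11}+\Gamma_{22}+2\Gamma_{12}} .$$
With probability at least $0.95$, the assumptions hold, $\Gamma_{12}=O(\eta)\Gamma_{22}$, and $\Gamma_{SS}\ge c_*W$. On this event, the values of $\theta_1$ under the two hypotheses are separated by at least $c\eta$. Consistency thus requires $NW/T\ge c/\eta$ eventually, for every small $\eta$.

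For the last column, note that $L\asymp\log N$ when $V=1$ and $N^{-1}\le W\le N^{-1/2}$. As $N\to\infty$, both forms of the condition fail below this range and hold above it. ∎

## 6 Linear Structural Model without Direct Effects

We now turn to the first structural model of [2], with a scalar $S$ and additive treatments:
$$E[S\mid a]=\mu_S+\langle\alpha,a\rangle,\qquad E[Y\mid a]=\mu_Y+\beta\langle\alpha,a\rangle,\qquad|\beta|\le1 .$$

We keep Assumption 1 and replace Assumption 2 by
$$|\alpha|^2\ge W,\qquad\max_t|\alpha_t|\le N^{-1/2}.$$
The second condition says that every individual experiment is weak. We observe $S$ for $N$ units and $Y$ for at most $N_Y\le N$ of them.

Let $r^*$ be the least error in $\beta$ that some adaptive design and estimator can guarantee with probability $0.9$.

**Theorem 10.** If $C\le NW\le cK/\log K$ and $KW\le c$, then
$$r^*\asymp\min\Big\{1,\ \frac1{W\sqrt{NN_Y}}\Big\}.$$
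If the assignments and the long-term sample are fixed in advance, the error is at least $c\min\{1,(N_YW)^{-1/2}\}$.

*Proof.* *Upper bound.* The design explores and then commits, as in linear bandits [15]. Assign $n=\lfloor N/2\rfloor$ units independently. Set $\tilde A_i=\pm A_i$ with probabilities $(1\pm S_i)/2$. Put $h=n^{-1/2}$, $x=h\sum_i\tilde A_i$ and $\pi=\sum_t\alpha_t\sin x_t$.

Since $E\tilde A_i=\alpha$,
$$E\sin x_t=\operatorname{Im}(\cos h+i\alpha_t\sin h)^n .$$
The modulus of this power is bounded below. For $|\alpha_t|\le h$, its argument has the sign of $\alpha_t$ and size between $c\sqrt n|\alpha_t|$ and $1.1$. Hence $E\pi\ge c\sqrt n|\alpha|^2$.

Given the other rows, $\pi$ is affine in $\tilde A_i$, with a coefficient vector of norm at most $h|\alpha|$. Since $E\tilde A_i\tilde A_i^\top=I$, the Efron–Stein inequality gives $\operatorname{Var}\pi\le|\alpha|^2$. So $\pi\ge c\sqrt N\,W$ with probability at least $0.99$.

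Give each of $\lceil N_Y/2\rceil$ further units a uniform sign $z$, and assign it with mean $(z\sin x_t)_t$. Then $E[zS\mid x]=\pi$ and $E[z(Y-\beta S)\mid x]=0$. If $W\sqrt{NN_Y}$ is large, the ratio of the sample means of $zY$ and $zS$ has the claimed error, by Chebyshev's inequality. Otherwise, report zero.

*Lower bound.* Draw $\alpha$ from $\mathcal N(0,(2W/K)I)$, conditioned on the convex set
$$\Big\{\sum_t|\alpha_t|\le\tfrac12,\ \ \max_t|\alpha_t|\le N^{-1/2}\Big\}.$$
Under the hypotheses, this set has probability at least $0.99$, and $|\alpha|^2\ge W$ with conditional probability at least $0.98$. Let $S$ and $Y$ be independent signs with means $\langle\alpha,a\rangle$ and $\beta\langle\alpha,a\rangle$.

Suppose $\beta=0$. The likelihood $\prod_i(1+S_i\langle\alpha,a_i\rangle)$ is log-concave. By the Brascamp–Lieb inequality [4], multiplying a Gaussian density by a log-concave function cannot increase its covariance. The posterior covariance $\Omega_i$ after $i$ units is therefore at most $(2W/K)I$.

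The posterior mean $m_i$ is a martingale started at zero. Its increments are
$$m_i-m_{i-1}=\frac{S_i\,\Omega_{i-1}a_i}{1+S_i\langle m_{i-1},a_i\rangle},$$
and have norm at most $4W/\sqrt K$. Doob's inequality gives $E\max_i|m_i|^2\le64NW^2/K$.

Whenever $Y$ is about to be observed, the posterior mean of $\langle\alpha,a\rangle^2$ is at most $K\max_i|m_i|^2+2W$. By the chain rule, the Kullback–Leibler divergence from $\beta=0$ to $\beta=b\in(0,1]$ is at most
$$b^2N_Y(64NW^2+2W).$$
Choose $b=c\min\{1,(W\sqrt{NN_Y})^{-1}\}$ and apply Pinsker's inequality. For a fixed design, $E\langle\alpha,a\rangle^2\le2W$, so the divergence is at most $2b^2N_YW$. ∎

With $N_Y=N$, the error in this range falls as $1/N$, which no fixed design can achieve. The gain arises because short-term data make the long-term experiment stronger.

## 7 Conclusion

The $\sqrt K$ cost of many weak experiments comes from randomizing them independently. Random bundles replace it with a squared logarithm of the relative size of interactions. One round of adaptation reduces this to a single logarithm, and further rounds do not lower the threshold.

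These are guarantees for new experiments, and they do not improve the analysis of data already collected. They require that treatments can be deployed together and that units do not interfere. When treatments interact, the ATEs are those measured against the other concurrently randomized treatments. We have not optimized constants or evaluated the designs empirically.

Theorem 1(c) is sharp at each fixed accuracy when $K\ge L^4$. The exact adaptive rate as $\eta\to0$, and for smaller $K$, remains open.
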